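# Bayesian Neural Networks as Mixture Density Networks: A Sharp Threshold for Learning Multimodal Laws with a Gaussian Likelihood

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Bayesian neural network (BNN) with a Gaussian likelihood is commonly thought unable to learn a multimodal conditional density. We show that the answer depends on the sample size $N$ and the width $n$, and we locate the threshold. Take a fully connected ReLU network of large fixed depth, with a standard normal prior and a fixed noise variance. If $n\log n\ll N\ll n^2\log n$, then at almost all sample sizes up to $N$ the posterior predictive asymptotically attains the best log loss of any Gaussian mixture with that component variance. When the truth is such a mixture, a network drawn from the exact or the Gaussian mean-field posterior reproduces the law of the data on fresh inputs. If $N\gg n^2\log n$, both posteriors collapse to a single Gaussian at the conditional mean. For mixtures with $s$-Hölder parameters in dimension $d>2s$, the exact predictive attains the minimax Kullback–Leibler (KL) rate up to a logarithm, on average over sample sizes.

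## 1 Introduction

Probabilistic regression distinguishes uncertainty about the model from randomness in the response. BNNs address the first through a distribution over weights, usually fitted by Gaussian mean-field inference (Blundell et al., 2015). Mixture density networks (MDNs) address the second by outputting the parameters of a mixture (Bishop, 1994).

Ghosh and Barnett (2025) compare the two on conditional Gaussian mixtures with Hölder parameters. Their BNN does badly on bimodal data, which they attribute to its Gaussian output. Their KL bound for the posterior predictive, however, is derived for networks with a mixture likelihood. This raises a question. *Can such a bound hold for a BNN with a Gaussian output?* Its predictive is an average of Gaussians, so it can be multimodal. The issue is whether Bayes' rule ever selects the right average.

Standard theory suggests not. Under regularity conditions, a misspecified posterior concentrates on the best single model (Berk, 1966; Kleijn and van der Vaart, 2006). Infinitely wide networks have Gaussian predictives (Hron et al., 2020). Existing remedies therefore add latent noise inputs (Depeweg et al., 2018) or change the objective (Masegosa, 2020; Morningstar et al., 2022). Grünwald and van Ommen (2017) show that a misspecified predictive can beat every single model, but not that it reaches the best mixture. The near-minimax rates of Kong and Kim (2024) for regression with Gaussian priors assume Gaussian noise.

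The closest earlier result is that of Harel et al. (2024). They study random interpolating networks with binary weights, on labels from a teacher network flipped independently with probability $\varepsilon$. For widths from about $N^{3/4}$ to about $N$, they show that the test error tends to $2\varepsilon(1-\varepsilon)$, the error of a classifier that reproduces the noise. Nakkiran and Bansal (2020) conjectured such behavior for interpolating classifiers in general. We borrow the plan of Harel et al., which is to store the noise at its entropy cost and switch off the spare units.

We make three contributions, all for the usual architecture and Gaussian prior.

1. We identify the limiting log loss of the predictive for every response with finite variance, without smoothness assumptions. The result holds down to width $n\gg\sqrt{N/\log N}$, and this order is exact.
2. We show that Gaussian mean-field inference matches the log evidence up to $o(N)$, and that its samples undergo the same transition.
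3. We obtain a near-minimax KL rate on the mixture class of Ghosh and Barnett when $s<d/2$.

Section 2 fixes notation, Section 3 defines the two possible limits, and Section 4 describes the construction. Section 5 gives the results, Section 6 an example, and Section 7 open questions. The lemmas are proved in Section 8.

## 2 Preliminaries

Write $a\ll b$ for $a=o(b)$, $[B]=\{0,\dots,B-1\}$, and $\phi_\sigma$ for the $\mathcal N(0,\sigma^2)$ density. Let $h_w:[0,1]^d\to\mathbb R$ be the fully connected ReLU network with $L$ hidden layers of width $n$ and parameters $w$. The likelihood is $p(y\mid x,w)=\phi_\sigma(y-h_w(x))$, and the prior is $\Pi$.

A law $q$ on the parameters has predictive density $p_q(y\mid x)=\mathbb E_{w\sim q}\,p(y\mid x,w)$. The log loss of a conditional density $p$ is $\mathcal L(p)=\mathbb E[-\log p(Y\mid X)]$, where $(X,Y)$ is a fresh observation. The negative evidence lower bound is
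$$
\mathcal F(q)=\mathbb E_{w\sim q}\Big[-\sum_{i=1}^N\log p(Y_i\mid X_i,w)\Big]+\mathrm{KL}(q\|\Pi).
$$
By the variational formula
$$
\log\int e^{\Psi}\,d\Pi=\sup_q\{\mathbb E_q\Psi-\mathrm{KL}(q\|\Pi)\},\tag{1}
$$
the minimum of $\mathcal F$ is the negative log evidence, and the exact posterior attains it. Let $\hat p_i$ be the exact posterior predictive after $i$ observations. The evidence is the product of the successive predictives, so for i.i.d. data
$$
\sum_{i=0}^{N-1}\mathbb E\,\mathcal L(\hat p_i)=\mathbb E\min_q\mathcal F(q).\tag{2}
$$
This identity is a standard route to risk bounds (Yang and Barron, 1999).

Let $\mathcal Q$ be the family of Gaussians with diagonal covariance. We call a data-dependent $\hat q$ **near-optimal** if
$$
\mathbb E\,\mathcal F(\hat q)\le\mathbb E\inf_{q\in\mathcal Q}\mathcal F(q)+o(N).
$$
This covers the exact posterior, the mean-field optimum, and the optimum over any family containing $\mathcal Q$.

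## 3 Limitations of the Gaussian Likelihood

Let $\mu^*(x)=\mathbb E[Y\mid X=x]$. No single network has log loss below
$$
\mathcal L_{\rm uni}=\log(\sigma\sqrt{2\pi})+\frac{\mathbb E\operatorname{Var}(Y\mid X)}{2\sigma^2}.
$$
Averages of networks can do better. Let $\mathcal G$ be the class of conditional densities $\int\phi_\sigma(y-t)\,G(dt\mid x)$, where $G$ is any probability kernel, and put
$$
\mathcal L_{\rm mix}=\inf_{p\in\mathcal G}\mathcal L(p).
$$
Every $p_q$ lies in $\mathcal G$, so no prior or inference method can beat $\mathcal L_{\rm mix}$.

The class $\mathcal G$ contains every MDN whose component variances are at least $\sigma^2$. If it contains the true conditional density $f^*$, then $\mathcal L_{\rm mix}=\mathcal L(f^*)$ and
$$
\mathcal L(p)-\mathcal L_{\rm mix}=\mathbb E_X\mathrm{KL}\big(f^*(\cdot\mid X)\,\|\,p(\cdot\mid X)\big).
$$

## 4 A Mixture Density Network inside a BNN

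Suppose a network uses the digits of $x$ to look up an entry of one of its weight matrices. It converts that entry to a symbol $u\in[B]$ and outputs $g(x,u)$. Under the prior, inputs that read different entries receive independent symbols. If the symbols are uniform, the marginal likelihood is that of the mixture
$$
p_g(y\mid x)=\frac1B\sum_{u\in[B]}\phi_\sigma\big(y-g(x,u)\big).\tag{3}
$$
Only $O(n)$ parameters must be specified to build this device, while about $n^2$ entries remain random. Each entry can supply about $\log n$ symbols. This explains the range $n\log n\ll N\ll n^2\log n$.

Storing $n^2$ values between two layers and extracting several digits from one weight are known memorization techniques (Yun et al., 2019; Bartlett et al., 2019). We organize them as follows. A **program** acts on a fixed number of real registers, which initially hold $x$ and zeros. It has two kinds of steps.

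- **(S1)** Apply to the registers a one-hidden-layer ReLU network with at most $n$ units.
- **(S2)** Given registers $r,c\in[m]$, where $m\le n/8$, read the entry $z_{rc}$ of an $m\times m$ table by the formula
$$
z_{rc}=\sum_{r'\in[m]}\Big(\sum_{c'\in[m]}z_{r'c'}\big(1-(c-c')^2\big)_++n-2n(r-r')^2\Big)_+-n.\tag{4}
$$

Formula (4) is valid when $\|z\|_\infty\le n$. We expand its squares and replace $r^2$ and $c^2$ by their piecewise linear interpolants on $[m]$. It is then a ReLU computation, defined for all arguments.

Each table is read once. It is either *fixed*, with entries in $[-n,n]$, or *free*. The last step clips the output to $[-R,R]$ for some $R\ge1$. We write $T_z(x)$ for the output, where $z$ collects the free entries.

## 5 Theoretical results

**Assumptions.**

- **(A1) (Data).** The observations are i.i.d., $\mathbb EY^2<\infty$, and each coordinate of $X\in[0,1]^d$ has a density bounded by $\kappa$.
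- **(A2) (Network and prior).** The depth $L$ and noise level $\sigma$ are fixed, and $n\to\infty$. Under $\Pi$ the parameters are independent centered Gaussians with variances in $[\tau^2,2]$, where $1/n\le\tau^2\le1$. The entries of each weight matrix share one variance.
- **(A3) (Sample size).** With the absolute constant $c_0=c(8)$ from Lemma 2, we have $L\ge c_0$ and
$$
n\log n+\tau^{-2}n^{c_0/L}\ll N\ll n^2\log n.
$$
- **(A4) (Hölder mixture).** The true density is $f^*(y\mid x)=\sum_{k=1}^M\pi_k(x)\phi_{\sigma_k(x)}(y-\mu_k(x))$. The functions $\pi_k,\mu_k,\sigma_k$ lie in a fixed ball of the Hölder class $C^s([0,1]^d)$, with $\pi_k\ge\varepsilon>0$ and $\sigma_k\ge\sigma_{\min}>\sigma$.

For the standard normal prior, the range in (A3) is $n\log n\ll N\ll n^2\log n$. For weight variances of order $1/n$, it is $n^{1+c_0/L}\ll N\ll n^2\log n$. Assumption (A4) is needed only for the rate.

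The theorems rest on six lemmas.

**Lemma 1 (Finite mixtures suffice).** Under (A1), for every $\delta>0$ there are $B\ge2$ and a one-hidden-layer ReLU network $g(x,u)$ with $\mathcal L(p_g)\le\mathcal L_{\rm mix}+\delta$.

*Proof.* Section 8.1.

**Lemma 2 (Prior cost of a program).** For every integer $a\ge1$ there is $c(a)$ such that the following holds under (A2), for $L\ge c(a)$ and large $n$. Let a program have at most $a$ steps, (S1) coefficients bounded by $n^a$, and $S$ fixed table entries. Let $\nu$ be a law for $z$ that is either supported on $\{\|z\|_\infty\le n\}$, or a product of Gaussians with means and standard deviations in $[0,1]$. Then there is a law $q$, belonging to $\mathcal Q$ in the second case, with
$$
\begin{aligned}
\mathcal F(q)\le{}&\mathbb E_\nu\Big[-\sum_i\log\phi_\sigma\big(Y_i-T_z(X_i)\big)\Big]+\mathrm{KL}\big(\nu\,\|\,\mathcal N(0,I)\big)\\
&+C\Big[(n+S)\log n+\tau^{-2}n^{c(a)/L}+\frac1n\sum_i(|Y_i|+R)\Big].
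\end{aligned}
$$
Here $C$ and the required size of $n$ depend only on $a,L,\sigma$ and the number of registers.

*Proof.* Section 8.2.

**Lemma 3 (Random codebook).** Let $\Lambda$ map a finite set $\Omega$ into $(0,1]$, with average $e^{-A}$. Let $\omega_1,\omega_2,\dots$ be a uniformly random ordering of $\Omega$. There is an index $v$, depending on $\Lambda$ and the ordering, such that
$$
\mathbb E\big[-\log\Lambda(\omega_v)+\log v\big]\le A+\log(2A+2).
$$

*Proof.* Section 8.3.

**Lemma 4 (Mean-field evidence bound).** Under (A1)–(A3),
$$
\mathbb E\inf_{q\in\mathcal Q}\mathcal F(q)\le N\mathcal L_{\rm mix}+o(N).
$$

*Proof.* Section 8.4.

**Lemma 5 (Evidence for Hölder mixtures).** Assume (A1), (A2) and (A4). Let $n=\lceil N^\alpha\rceil$ with $\frac12<\alpha<\frac d{2s+d}$, and put $\epsilon_N=(\log N/N)^{s/(2s+d)}$. If $L\ge L_0(\alpha,s,d,M)$, then for large $N$, uniformly over the class in (A4),
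$$
\mathbb E\min_q\mathcal F(q)\le N\mathcal L(f^*)+CN\epsilon_N^2.
$$

*Proof.* Section 8.5.

**Lemma 6 (No memorization above the threshold).** Assume (A1), (A2) and $N\gg n^2\log n$. Put $\Delta_w=h_w-\mu^*$, $e_i=Y_i-\mu^*(X_i)$ and $\mathcal W=\{\|w\|_\infty\le N\}$. Then
$$
\mathbb E\sup_{w\in\mathcal W}\Big(\sum_i\big[2e_i\Delta_w(X_i)-\tfrac12\Delta_w(X_i)^2\big]\Big)_+=o(N),
$$
$$
\mathbb E\sup_{w\in\mathcal W}\Big|\frac1N\sum_i\big(|\Delta_w(X_i)|\wedge1\big)-\mathbb E_X\big(|\Delta_w(X)|\wedge1\big)\Big|\to0.
$$

*Proof.* Section 8.6.

**Theorem 1 (The predictive finds the best mixture).** Under (A1)–(A3),
$$
\frac1N\sum_{i=0}^{N-1}\big|\mathbb E\,\mathcal L(\hat p_i)-\mathcal L_{\rm mix}\big|\to0.
$$
In particular, if $f^*\in\mathcal G$, the expected KL risk of $\hat p_i$ is $o(1)$ for all but $o(N)$ of the sample sizes $i<N$.

*Proof.* Each difference is nonnegative because $\hat p_i\in\mathcal G$. Their sum is $o(N)$ by (2) and Lemma 4. ∎

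**Theorem 2 (Exact and variational samples reproduce the data law).** Assume (A1)–(A3) and $f^*\in\mathcal G$, and let $\hat q$ be near-optimal. Let $P_w$ be the law of $(X,h_w(X)+\sigma Z)$, where $X$ is a fresh input and $Z$ is an independent standard normal. For every measurable $\psi:[0,1]^d\times\mathbb R\to[0,1]$,
$$
\mathbb E\,\mathbb E_{w\sim\hat q}\big|P_w\psi-\mathbb E\psi(X,Y)\big|\to0.
$$

*Proof.* We adapt the argument of Schwartz (1965). Let $\bar\psi$ be the sample mean of $\psi$, and fix $\lambda>0$. For each $w$, a change of measure and Hoeffding's lemma give
$$
\mathbb E\Big[e^{\lambda N|P_w\psi-\bar\psi|}\prod_i\frac{p(Y_i\mid X_i,w)}{f^*(Y_i\mid X_i)}\Big]\le2e^{\lambda^2N/8}.
$$
Integrate over $\Pi$, then apply (1) and Jensen's inequality:
$$
\lambda N\,\mathbb E\,\mathbb E_{\hat q}|P_w\psi-\bar\psi|\le\mathbb E\mathcal F(\hat q)-N\mathcal L(f^*)+\log2+\lambda^2N/8.
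$$
By Lemma 4 the right side is at most $o(N)+\lambda^2N/8$. Since $\lambda$ is arbitrary and $\mathbb E|\bar\psi-\mathbb E\psi|\to0$, the claim follows. ∎

**Theorem 3 (Collapse).** Assume (A1), (A2) and $N\gg n^2\log n$, with any $L\ge1$. Every near-optimal $\hat q$ satisfies
$$
\mathbb E\,\mathbb E_{w\sim\hat q}\,\mathbb E_X\big(|h_w(X)-\mu^*(X)|\wedge1\big)\to0.
$$
Consequently $\sup_y|p_{\hat q}(y\mid X)-\phi_\sigma(y-\mu^*(X))|\to0$ in probability, and $\liminf\mathbb E\,\mathcal L(p_{\hat q})\ge\mathcal L_{\rm uni}$.

*Proof.* Choose a fixed network of depth $L$ close to $\mu^*$ in mean square, and pad it with zeros to a parameter $w_0$ of width $n$. Take $q_0=\mathcal N(w_0,n^{-C}I)$ with $C$ large. Then $\mathrm{KL}(q_0\|\Pi)=O(n^2\log n)=o(N)$. Also $\mathbb E_{q_0}\|h_w-h_{w_0}\|_\infty^2\to0$, by (6) below. Since the approximation of $\mu^*$ can be arbitrarily good, $\mathbb E\mathcal F(\hat q)\le N\mathcal L_{\rm uni}+o(N)$.

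Put $U_w=\sum_i[\Delta_w(X_i)^2-2e_i\Delta_w(X_i)]$. The last bound reads
$$
\mathbb E\big[\mathbb E_{\hat q}U_w+2\sigma^2\,\mathrm{KL}(\hat q\|\Pi)\big]\le o(N).\tag{5}
$$
Since $U_w\ge-\sum_ie_i^2$, we get $\mathbb E\,\mathrm{KL}(\hat q\|\Pi)=O(N)$. Now $\Pi(\mathcal W^c)\le Cn^2e^{-N^2/4}$, and data processing gives
$$
\hat q(\mathcal W^c)\le\frac{\mathrm{KL}(\hat q\|\Pi)+\log2}{\log(1/\Pi(\mathcal W^c))}.
$$
Hence $\mathbb E\hat q(\mathcal W^c)\to0$. The averages $N^{-1}\sum_ie_i^2$ are uniformly integrable, so $\mathbb E\,\mathbb E_{\hat q}[U_w1_{\mathcal W^c}]\ge-o(N)$.

By (5) and the first part of Lemma 6, $\mathbb E\,\mathbb E_{\hat q}[1_{\mathcal W}\sum_i\Delta_w(X_i)^2]=o(N)$. Cauchy–Schwarz and the second part of Lemma 6 give the first claim. The second follows because $\phi_\sigma$ is bounded and Lipschitz. The third follows from Fatou's lemma, since $-\log p_{\hat q}$ is bounded below. ∎

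**Theorem 4 (Near-minimax KL rate).** Under the conditions of Lemma 5,
$$
\frac1N\sum_{i=0}^{N-1}\mathbb E\,\mathbb E_X\mathrm{KL}\big(f^*(\cdot\mid X)\,\|\,\hat p_i(\cdot\mid X)\big)\le C\Big(\frac{\log N}N\Big)^{2s/(2s+d)}.
$$

*Proof.* Combine (2) with Lemma 5. ∎

We add five remarks.

(i) Whenever $\mathcal L_{\rm mix}<\mathcal L_{\rm uni}$, Theorems 1 and 3 place the transition at $N\asymp n^2\log n$, with no logarithmic gap. A large BNN first learns the mixture and then loses it as more data arrive.

(ii) The class in (A4) contains Gaussian regression with a $C^s$ mean. For uniform $X$ its minimax KL risk is therefore at least of order $N^{-2s/(2s+d)}$ (Yang and Barron, 1999). By convexity, this lower bound also applies to the average in Theorem 4. An admissible $\alpha$ exists exactly when $s<d/2$, which includes every $s\le1$ when $d\ge3$.

(iii) Suppose $f^*$ has mixing kernel $G^*$. Gaussian characteristic functions do not vanish, so Pinsker's inequality and Theorem 1 show that the posterior law of $h_w(X)$ converges weakly to $G^*(\cdot\mid X)$, in probability and at most sample sizes. The spread usually reported as epistemic uncertainty thus converges to the aleatoric mixing law.

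(iv) Learning the noise level does not remove the effect. Give it an independent prior with a continuous density that is positive at $\sigma$. For $\sigma'\ge\sigma$ we have $\phi_{\sigma'}\ge(\sigma/\sigma')\phi_\sigma$. Restricting to $\sigma'\in[\sigma,\sigma+\sigma/N]$ therefore costs $\log N+O(1)$ in log evidence, and the KL conclusions of Theorems 1 and 4 persist.

(v) Theorem 2 cannot be strengthened to KL convergence for every near-optimal $\hat q$. Take the law constructed in Section 8.4, and let its accuracy parameters tend to zero slowly. It is near-optimal, yet at most inputs its predictive is close to a single Gaussian. It matches the joint law by switching rapidly between modes as $x$ varies.

## 6 The Bimodal Benchmark

Case C of Ghosh and Barnett has $X$ uniform on $[-3,3]$ and
$$
Y\mid X=x\sim\tfrac12\mathcal N(x+1,0.1^2)+\tfrac12\mathcal N(-x-1,0.1^2).
$$
Rescale $X$ to $[0,1]$ and take $\sigma=0.1$. Then $\mathbb E\operatorname{Var}(Y\mid X)=4.01$, so
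$$
\mathcal L_{\rm mix}\le\log(\sigma\sqrt{2\pi})+\tfrac12+\log2\approx-0.19,\qquad\mathcal L_{\rm uni}\approx199.1.
$$
For a sufficiently large BNN with a standard normal prior, the test log loss thus rises from below zero to more than 199 as $N$ crosses the threshold.

These are limits, and we report no simulations. They do not contradict the experiment of Ghosh and Barnett, whose tanh network has one hidden layer and 151 parameters for 640 training points.

## 7 Discussion

A Gaussian likelihood does not by itself prevent a BNN from learning multimodality. In the range (A3), the prior supplies the randomness that an MDN builds into its output layer. For $N\gg n^2\log n$, that supply is exhausted.

The results concern exact posteriors and near-global variational optima, which gradient methods need not find. The depth constant is large, and we have not optimized it. We have not proved KL convergence at every sample size in the range, where Theorem 2 gives only weak convergence. The rate for $s\ge d/2$, the regime $N\asymp n^2\log n$, and the pointwise predictive of the exact mean-field optimum also remain open.

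## 8 Appendix: Proofs of Theoretical Results

Throughout, $n$ is large and $C$ may change between lines. We use two elementary facts.

*Perturbation.* Let $\|w\|_\infty,\|w'\|_\infty\le K$, with $K\ge1$. By induction on $l$, the pre-activations in layer $l$ are bounded by $(2nK)^l$, and those of the two networks differ by at most
$$
l\,(2nK)^l\,\|w-w'\|_\infty.\tag{6}
$$
The output is the case $l=L+1$.

*Digits.* Let $b_1,\dots,b_k\le n/8$ be integer bases with product $Q$. Call $t\in[0,1)$ *regular* if the fractional part of $Qt$ is at most $1-1/n$. The irregular set has Lebesgue measure $1/n$.

The mixed-radix digits of a regular $t$ can be computed in $k$ steps (S1). Step $j$ records $\lfloor b_jt\rfloor$ and replaces $t$ by the remainder. We make the floor continuous by interpolating on the intervals $(i-1/(nQ),i)$. If an argument fell in such an interval, the original $Qt$ would lie less than $1/n$ below an integer, contradicting regularity.

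### 8.1 Proof of Lemma 1 (Finite mixtures suffice)

Take $p\in\mathcal G$ with finite loss. Using conditional quantiles, write $p(y\mid x)=\int_0^1\phi_\sigma(y-Q(x,t))\,dt$. Choose continuous $Q_k$ on $[0,1]^{d+1}$ converging to $Q$ in measure under $P_X\otimes\mathrm{Leb}$. For sufficiently large $B_k$, the Riemann sums
$$
p_k(y\mid x)=B_k^{-1}\sum_{u\in[B_k]}\phi_\sigma\big(y-Q_k(x,u/B_k)\big)
$$
satisfy $\sup_y|p_k(y\mid X)-p(y\mid X)|\to0$ in probability.

Fix an integer $j$, take $B_k$ divisible by $j$, and append $B_k/j$ components with mean zero. The resulting density is $(jp_k+\phi_\sigma)/(j+1)$. Its negative logarithm is bounded below and is at most $C_j+Y^2/(2\sigma^2)$. By dominated convergence, its loss tends to at most $\mathcal L(p)+\log(1+1/j)$.

Finally, one-hidden-layer ReLU networks are uniformly dense in the continuous functions on a compact set (Leshno et al., 1993). Apply this on $[0,1]^d\times[B]$. Moving means in $[-R,R]$ by at most $\eta$ changes the loss by at most $\eta(\mathbb E|Y|+R)/\sigma^2$. ∎

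### 8.2 Proof of Lemma 2 (Prior cost of a program)

(i) *Compilation.* Carry each register $t$ by the units $t_+$ and $(-t)_+$. After each step, insert a layer containing only the registers. A step (S1) then takes two layers. A step (S2) takes five: two for $r^2$ and $c^2$, one for the inner units of (4), one for its outer units, and one for the registers.

This gives a network with $\ell\le5a$ hidden layers of width at most $n$. We keep only $(T_z)_+$ and $(-T_z)_+$ in its last layer. Two layers of unbounded width are adjacent only at a table. Hence there are $O(n+S)$ non-free parameters, zeros included, and each is bounded by $K=n^{a+3}$.

(ii) *Rescaling.* The inner units of (4) feed only their table. For each free table, divide these units by $K$, so that the free weights become $Kz$. Let $\tau_l$ be the prior standard deviation of the weights in layer $l$. Set $\lambda_0=1$ and
$$
\lambda_l=n^{-4}(2n^2K)^{-\ell}\prod_{j\le l}(\tau_j/K),\qquad1\le l\le\ell.
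$$
Multiply the weights of layer $l$ by $\lambda_l/\lambda_{l-1}$ and its biases by $\lambda_l$. This multiplies its activations by $\lambda_l$.

The free weights are now $\tau_lz$, and the other weights are bounded by $\tau_l$. All biases are bounded by $n^{-4}$, as are all activations when $\|z\|_\infty\le n$. Moreover $1/\lambda_\ell\le n^{a'}$, with $a'$ depending only on $a$.

Pass the last two units through the remaining layers with gain $\gamma=\lambda_\ell^{-1/(L+1-\ell)}$, and use output weights $(\gamma,-\gamma)$. The output is $T_z$. With $c(a)=\max(10a,4a')$ and $L\ge c(a)$, we have $\gamma^2\le n^{c(a)/L}\le n$.

(iii) *Definition of $q$.* Place this network inside the full one. Call its units, inputs and output *used*. Assign target values to three groups of parameters:

- its non-free parameters receive the values above;
- the bias of every unused unit receives $-\tau$;
- in layer 1 and layers $\ell+1,\dots,L$, weights from used to unused units receive $0$.

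There are $O(n+S)$ such parameters. Make them independent Gaussians centered at their targets, with standard deviation $\eta=n^{-2L-9}$. Independently draw $z\sim\nu$, and leave every other parameter at its prior.

A parameter with target $t$ and prior variance $v$ contributes at most $C\log n+t^2/(2v)$ to the KL divergence. We have $t^2\le v$ except for the $O(L)$ gain weights. Thus
$$
\mathrm{KL}(q\|\Pi)\le\mathrm{KL}\big(\nu\,\|\,\mathcal N(0,I)\big)+C(n+S)\log n+C\tau^{-2}n^{c(a)/L}.
$$

(iv) *Accuracy.* Outside an event of probability $Cn^2e^{-n^2/8}$, each targeted parameter is within $\eta n$ of its target, $\|z\|_\infty\le n$, and all remaining weights are bounded by $n$. Assume these bounds.

We show by induction on the layer that every unused unit outputs zero. If this holds in the earlier layers, (6) with parameter bound $2n$ shows that the used units are within $n^{-4}$ of their intended values. An unused unit in layers $2,\dots,\ell$ then has pre-activation at most $-\tau+\eta n+2n^{-2}$. In the other layers the bound is $-\tau+C\eta n^{2L+1}$. Both are negative because $\tau\ge n^{-1/2}$.

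Hence $\|h_w-T_z\|_\infty\le n^{-4}$ outside the exceptional event. The fourth moment of $\|h_w-T_z\|_\infty$ is at most polynomial in $n$, so Cauchy–Schwarz gives $\mathbb E_q\|h_w-T_z\|_\infty^2\le n^{-2}$. Therefore
$$
\mathbb E_q(Y_i-h_w(X_i))^2\le\mathbb E_\nu(Y_i-T_z(X_i))^2+3(|Y_i|+R)/n.
$$
Together with (iii), this proves the lemma. ∎

### 8.3 Proof of Lemma 3 (Random codebook)

This is a variant of one-shot channel simulation (Harsha et al., 2010). Let $p(t)$ be the fraction of $\Omega$ on which $\Lambda\ge t$. Splitting the integral at $e^{-A}/2$ gives
$$
e^{-A}=\int_0^1p(t)\,dt\le\tfrac12e^{-A}+(A+\log2)\max_t\,tp(t).
$$
So some $t$ has $tp(t)\ge e^{-A}/(2A+2)$. Let $v$ be the first index with $\Lambda(\omega_v)\ge t$. Then
$$
\mathbb Ev=\frac{|\Omega|+1}{p(t)|\Omega|+1}\le\frac1{p(t)}.
$$
By Jensen's inequality, the expectation in the lemma is at most $-\log(tp(t))$. ∎

### 8.4 Proof of Lemma 4 (Mean-field evidence bound)

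A Gaussian factor that selects one symbol incurs a constant KL overhead, which would total order $N$. We avoid this by letting one weight select a codeword for many observations.

Fix $\theta\in(0,1)$, take $B,g$ from Lemma 1, and choose $R\ge1$ with $|g|\le R$ on $[0,1]^d\times[B]$. Put
$$
J=\Big\lfloor\frac{\log n}{2\log B}\Big\rfloor,\qquad D=B^J\le\sqrt n,\qquad m=\Big\lfloor\min\big\{n/8,\ (N/\sqrt J)^{1/2}\big\}\Big\rfloor.
$$
By (A3), $m^2\ll N\ll m^2J$. Define
$$
\chi_i=-\log\big(\sigma\sqrt{2\pi}\,p_g(Y_i\mid X_i)\big),\qquad\zeta_i=\frac{(|Y_i|+R)^2}{2\sigma^2},
$$
so that $0\le\chi_i\le\zeta_i$.

(i) *Addresses.* The address $(r,c,j)$ of $x$ consists of the digits of its first coordinate in the bases $m,m,J$. Call observation $i$ *good* if that coordinate is regular and no other observation has its address. Then
$$
\mathbb P(i\text{ bad})\le\kappa/n+\kappa N/(m^2J)\to0.
$$

(ii) *The program.* Fix an ordering $\omega_1,\dots,\omega_D$ of $[B]^J$. For $1\le v\le D$, let $I_v$ be the interval with center $v^{-\theta}$ and half-length $\delta_v=\theta v^{-1-\theta}/12$. Since $v^{-\theta}-(v+1)^{-\theta}\ge3\delta_v$, the intervals $I_v$ and $I_{v+1}$ are at least $\delta_v$ apart.

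The program computes the address and reads $z_{rc}$ from a free table. It applies a piecewise linear function equal to $v$ on $I_v$. It then computes $u=\omega_v(j)$ by interpolation as a function of the integer $v+Dj$. Finally it evaluates $g(x,u)$ and clips. This takes eight steps with coefficients at most $n^8$, and $S=0$.

(iii) *The variational law.* For each $(r,c)$, let $\mathcal I$ be the set of good observations that read $z_{rc}$. Put
$$
\Lambda(\omega)=\prod_{i\in\mathcal I}\exp\Big(-\frac{(Y_i-g(X_i,\omega(j_i)))^2}{2\sigma^2}\Big).
$$
The positions $j_i$, $i\in\mathcal I$, are distinct. So the average of $\Lambda$ over $[B]^J$ is $e^{-A}$, where $A=\sum_{i\in\mathcal I}\chi_i$.

Choose $v$ by Lemma 3. Let $z_{rc}\sim\mathcal N(v^{-\theta},\theta^2\delta_v^2)$, independently across entries. This factor has KL divergence at most $(1+\theta)\log v+C_\theta$ from $\mathcal N(0,1)$. By Chebyshev's inequality and a Gaussian tail bound, both $z_{rc}\in I_v$ and $\|z\|_\infty\le n$ hold with probability at least $1-2\theta^2$.

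Averaging over the ordering, Lemma 3 gives
$$
\mathbb E\big[-\log\Lambda(\omega_v)+(1+\theta)\log v\big]\le(1+\theta)\big(A+\log(2A+2)\big)\le(1+3\theta)A+C_\theta.
$$

(iv) *Summation.* For bad observations and decoding failures, clipping bounds $(Y_i-T_z(X_i))^2/(2\sigma^2)$ by $\zeta_i$. The infimum over $\mathcal Q$ is at most the average, over orderings, of the bound in Lemma 2. By (A3), the last term of that bound has expectation $o(N)$. Hence
$$
\frac1N\,\mathbb E\inf_{\mathcal Q}\mathcal F\le\mathcal L(p_g)+5\theta\,\mathbb E\zeta_1+\mathbb E[\zeta_11_{\{1\text{ bad}\}}]+C_\theta\frac{m^2}N+o(1).
$$
The third and fourth terms tend to zero. Now let $\theta\to0$, and then let $\delta\to0$ in Lemma 1. ∎

### 8.5 Proof of Lemma 5 (Evidence for Hölder mixtures)

Put $B=\lceil\sqrt N\rceil$, $m=\lfloor n/8\rfloor$ and $H=\lceil1/(2\alpha-1)\rceil$. Note that $B\ll n$. Since $s<d/2$, we also have $N^{-1/2}\log N\ll\epsilon_N^2$. Call $x$ regular if it is regular for all $d+1$ digit expansions below.

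(i) *Parameter functions.* The functions $\mu_k$, $\beta_k=(\sigma_k^2-\sigma^2)^{1/2}$ and $F_k=\pi_1+\dots+\pi_k$ lie in a fixed $C^s$ ball. Let $t=\lceil\epsilon_N^{-1/(2s)}\rceil$, so that $t^d\le n/8$.

Two base-$t$ digits of each coordinate locate $x$ in a cube of side $t^{-2}$. Combine the first digits into a row index in $[t^d]$, and the second digits into a column index. Store the coefficients of the Taylor polynomials of these functions on each cube in boundedly many fixed tables. Then $S=O(t^{2d})$ and $S\log n=O(N\epsilon_N^2)$.

Products of numbers bounded by $C\sqrt{\log N}$ can be computed in one step with error $O(n^{-2}\log N)$, by interpolating the squares in $4uv=(u+v)^2-(u-v)^2$. For regular $x$, the program thus obtains $\tilde\mu_k,\tilde\beta_k,\tilde F_k$ with errors $O(\epsilon_N)$. Set $\tilde F_0=0$, $\tilde F_M=1$ and $\tilde\pi_k=\tilde F_k-\tilde F_{k-1}$. Then $\tilde\pi_k\ge\varepsilon/2$.

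(ii) *Independent symbols.* We sum entries of several tables, as in the hashing scheme of Siegel (2004). With $\Phi$ the standard normal distribution function, put
$$
I_u=\Phi^{-1}\Big(\Big[\frac{u+n^{-2}/2}B,\ \frac{u+1-n^{-2}/2}B\Big]\Big),\qquad u\in[B].
$$
These intervals lie in $[-n,n]$, are at least $n^{-3}$ apart, and each has Gaussian mass $(1-n^{-2})/B$. Let $V$ be piecewise linear and equal to $u$ on $I_u$. Under $\nu_0$, let the free entries be independent standard normals conditioned to lie in $\bigcup_uI_u$.

Group the first $2H$ base-$m$ digits of the first coordinate into pairs $(r_h,c_h)$. Using $H$ free tables, compute
$$
U=\sum_{h=1}^HV\big(z^{(h)}_{r_hc_h}\big)\bmod B.
$$
The reduction modulo $B$ is an interpolation on at most $HB$ integers. Compute $U'$ in the same way from $H$ further tables.

Call observation $i$ *good* if $X_i$ is regular and, for some $h$, no other observation has the same pair $(r_h,c_h)$. Choose one such $h$ for each good observation, and condition on all entries other than the chosen ones. This shows that, under $\nu_0$, the pairs $(U_i,U_i')$ of the good observations are independent and uniform on $[B]^2$.

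If a regular observation $i$ is bad, there are $i_1,\dots,i_H\ne i$ such that $i_h$ shares its $h$-th pair. The digit blocks are disjoint. So each tuple has probability at most $(\kappa/m^2)^H$, even if indices repeat. Hence
$$
\mathbb P(i\text{ bad})\le(d+1)\kappa/n+(\kappa N/m^2)^H\le CN^{-1/2}.
$$

(iii) *The output.* Let $\xi_u$ be the point of $\Phi^{-1}([u/B,(u+1)/B])$ nearest zero, so $|\xi_u|\le\sqrt{2\log B}$. For standard normal $\xi$,
$$
\mathbb E\big(\xi-\xi_{\lfloor B\Phi(\xi)\rfloor}\big)^2\le(8\log B+2)/B.\tag{7}
$$
Indeed, the bounded quantile intervals have total length at most $2\sqrt{2\log B}$, and each of the two tails contributes at most $1/B$.

The program computes $y_k=\tilde\mu_k+\tilde\beta_k\xi_{U'}$, up to the multiplication error. These values are bounded by $R=C\sqrt{\log N}$. Its output, before clipping, is
$$
-R+\sum_{k=1}^M\Big(y_k+R-2R\big[(B\tilde F_{k-1}+1-U)_++(U-B\tilde F_k)_+\big]\Big)_+.
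$$
If $B\tilde F_{k-1}+1\le U\le B\tilde F_k$, the square bracket vanishes for $k$ and is at least 1 for every other index. The output is then $y_k$. At least $B\tilde\pi_k-3$ values of $U$ satisfy this condition. The whole program has a bounded number of steps and polynomially bounded coefficients, so Lemma 2 applies with $a=a(\alpha,s,d,M)$.

For regular $x$, let $\tilde p(\cdot\mid x)$ be the average of $\phi_\sigma(\cdot-T_z(x))$ over uniform $(U,U')$. Let $p_k$ be the average of $\phi_\sigma(\cdot-y_k)$ over $U'$. Then $\tilde p\ge\sum_k(\tilde\pi_k-3/B)p_k$, and the log-sum inequality gives
$$
\mathrm{KL}(f^*\|\tilde p)\le\sum_k\pi_k\log\frac{\pi_k}{\tilde\pi_k-3/B}+\sum_k\pi_k\,\mathrm{KL}\big(\mathcal N(\mu_k,\sigma_k^2)\,\|\,p_k\big).
$$
The first sum is at most $\sum_k(\pi_k-\tilde\pi_k)^2/\tilde\pi_k+C/B=O(\epsilon_N^2)$.

For the second, write $\mathcal N(\mu_k,\sigma_k^2)$ as the mixture of $\mathcal N(\mu_k+\beta_k\xi,\sigma^2)$ over $\xi$, and couple $U'=\lfloor B\Phi(\xi)\rfloor$. Joint convexity bounds each divergence by $\mathbb E(\mu_k+\beta_k\xi-y_k)^2/(2\sigma^2)$, which is $O(\epsilon_N^2)$ by (7). Thus
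$$
\mathrm{KL}\big(f^*(\cdot\mid x)\,\|\,\tilde p(\cdot\mid x)\big)\le C\epsilon_N^2\quad\text{for regular }x.\tag{8}
$$

(iv) *The evidence.* Let $\nu$ be $\nu_0$ reweighted by the likelihood of the good observations. By the independence in (ii),
$$
\mathbb E_\nu\Big[-\sum_{i\text{ good}}\log\phi_\sigma\big(Y_i-T_z(X_i)\big)\Big]+\mathrm{KL}(\nu\|\nu_0)=-\sum_{i\text{ good}}\log\tilde p(Y_i\mid X_i).
$$
Replacing $\nu_0$ by $\mathcal N(0,I)$ in the KL term adds $-2Hm^2\log(1-n^{-2})=O(1)$.

Subtract $\log(\sigma\sqrt{2\pi})$ from every log loss, including that of $f^*$. All losses become nonnegative, so we may enlarge the right-hand sum to all regular observations. By (8), its expectation is then at most $N[\mathcal L(f^*)-\log(\sigma\sqrt{2\pi})+C\epsilon_N^2]$.

Badness depends only on the inputs, and $\mathbb E[Y^2\mid X]$ is bounded. The bad observations therefore contribute at most $CR^2\sqrt N=o(N\epsilon_N^2)$.

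Finally, choose $L_0\ge c(a)$ so that $\alpha(1+c(a)/L_0)<d/(2s+d)$. The last term of Lemma 2 then has expectation $O(N\epsilon_N^2)$. Adding these bounds proves the lemma. ∎

### 8.6 Proof of Lemma 6 (No memorization above the threshold)

Fix $\delta\in(0,1)$. By (6), the class $\{h_w:w\in\mathcal W\}$ has a sup-norm $\delta$-net $\mathcal C$ with $\log|\mathcal C|\le Cn^2\log(N/\delta)$. This is $o(N)$, because $n^2\log N=n^2\log(N/n^2)+2n^2\log n$. Hoeffding's inequality on the net gives the second claim.

For the first, truncate and center conditionally on $X_i$. This gives $e_i=e_i'+e_i''$ with $\mathbb E[e_i'\mid X_i]=0$, $|e_i'|\le K_\delta$ and $\mathbb E(e_i'')^2\le\delta$. If $|\Delta-\Delta'|\le\delta$, then
$$
2e_i\Delta-\tfrac12\Delta^2\le\big(2e_i'\Delta'-\tfrac18\Delta'^2\big)+8(e_i'')^2+2\delta|e_i|+\delta^2.
$$
Take $\Delta=\Delta_w(X_i)$, and let $\Delta'$ be the corresponding value for the nearest net point.

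With $\lambda=1/(16K_\delta^2)$, Hoeffding's lemma gives, for each net point,
$$
\mathbb E\big[e^{\lambda(2e_i'\Delta'-\Delta'^2/8)}\mid X_i\big]\le1.
$$
So the positive part of $\sum_i(2e_i'\Delta'-\Delta'^2/8)$ has expected maximum over the net at most $\lambda^{-1}\log(1+|\mathcal C|)=o(N)$. The other terms contribute at most $C\delta N$. Letting $\delta\to0$ completes the proof. ∎
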